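# A converse to the parallel paths lower bound for combinatorial semi-bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial semi-bandit with $d$ arms and $m$ arms per action, correlations of size $\gamma$ can raise the regret from order $d\log T/\Delta$ to order $\gamma dm\log T/\Delta$. The known lower bounds show this on one action set, the parallel paths. We ask whether anything else can make correlation that costly. Let $\kappa$ be the largest fraction of the arms used by a face of dimension less than $d/m$ of the action polytope. For every action set we obtain an asymptotic regret of order $(d+\gamma\kappa dm)\log T/\Delta$. Whenever one action is disjoint from the others, order $(d+\gamma\kappa^2dm)\log T/\Delta$ is unavoidable. Both exponents of $\kappa$ are optimal. In particular, an action set can be as hard as the parallel paths only if one of its faces has many large groups of arms that are always pulled together. For routing in any layered network without a cut vertex, we determine the worst-case regret up to a factor $\log m$.

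## 1 Introduction and setting

Degenne and Perchet [1] interpolated between semi-bandits with independent arms [3] and with arbitrarily dependent arms [2]. They showed that the regret is of order $d(1+\gamma m)\log T/\Delta$, up to logarithms of $m$. Their lower bound, like those of [2, 4], uses $d/m$ disjoint paths. Their upper bound uses the inequality $n^{(ij)}\le\sqrt{n^{(i)}n^{(j)}}$ on the number of joint pulls of two arms, which is tight for arms that are always pulled together.

On most action sets, however, the learner has some say in which arms are pulled together. We ask whether an action set on which correlation remains costly must contain something like parallel paths.

Formally, $\mathcal A\subset\{0,1\}^d$ is a set of at least two actions of $m$ arms each, and every arm belongs to some action. We identify actions with sets of arms. At stage $t$ the learner chooses $A_t\in\mathcal A$ and observes the coordinates in $A_t$ of $X_t=\mu+\eta_t$. The noise vectors are i.i.d. For some known $\gamma\in[0,1]$ and every $u\in\mathbb R_+^d$ supported on an action, they satisfy

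$$\mathbb E e^{\pm u^\top\eta_t}\le\exp\Big(\tfrac12\big((1-\gamma)\|u\|_2^2+\gamma\|u\|_1^2\big)\Big).\tag{1}$$

This holds in the model of [1] when the matrix $\Gamma$ has diagonal entries at most $1$ and other entries at most $\gamma$. By Hölder's inequality, it holds with $\gamma=1$ for all 1-subgaussian arms.

We suppose that the best action $A^*$ is unique. Write $\Delta_A=\mu^\top(A^*-A)$, and let $\Delta$ and $\Delta_{\max}$ be the smallest and largest positive gaps. The regret is $R_T=\sum_{t\le T}\Delta_{A_t}$, and algorithms may know $T$. We study

$$\mathcal K_\gamma(\mathcal A)=\inf_{\text{algorithms}}\ \sup_{\text{problems satisfying (1)}}\ \Delta\,\limsup_{T\to\infty}\frac{\mathbb ER_T}{\log T}.$$

Let $P$ be the convex hull of $\mathcal A$. Its faces describe the sets of actions that can be tied for the best mean. A face $F$ *uses* an arm if one of its actions contains that arm, and $n(F)$ is the number of arms it uses. Define

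$$N(p)=\max_{\dim F<p}n(F),\qquad \kappa=\frac{N(\lceil d/m\rceil)}{d},\qquad \Lambda=\max_F\frac{n(F)^2}{1+\dim F}.$$

Since $\lceil d/m\rceil\le 2d/m$, we have $\Lambda\ge\kappa^2dm/2$. The parallel paths have $\kappa=1$ and $\Lambda=dm$.

A *reference action* is an action disjoint from all the others, such as a default option or a direct link. A *network* is an acyclic directed multigraph in which every vertex and edge lies on a source–sink path, and all such paths have $m$ edges. Its arms are the edges and its actions are these paths. The symbols $\lesssim$ and $\asymp$ hide universal constants.

## 2 Lower bound

An algorithm is consistent on a class of problems if $\mathbb ER_T=o(T^a)$ for every $a>0$ on each of them.

**Theorem 1.** *Suppose that $\mathcal A$ has a reference action, or is a network without a cut vertex. For every $\Delta>0$ there is a Gaussian problem satisfying (1), with smallest gap $\Delta$, such that*

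$$\liminf_{T\to\infty}\frac{\mathbb ER_T}{\log T}\ge\frac{\max\{d,\ \gamma\Lambda/4\}}{\Delta}$$

*for every algorithm that is consistent on the Gaussian problems with the same covariance.*

Call two arms used by $F$ equivalent if every action of $F$ contains both or neither. The equivalence classes are the *strands* of $F$. They play the role of the parallel paths.

**Lemma 1.**

(a) *The ratio $N(p)/p$ is non-increasing. In particular $\kappa\ge1/m$.*

(b) *Some face has strands $J$ with $\sum_J|J|^2\ge\Lambda/4$.*

(c) *Suppose that $y\in F$ is positive on a set $I$ of arms, and that the projection of $F$ on $\mathbb R^I$ has dimension $r$. Then $|I|\le N(r+1)$.*

*Proof.* Let $F$ have dimension $p-1\ge1$, so that it has at least $p$ facets. Consider the arms used by $F$ but not by a given facet $F'$. Their coordinates are affine functions on $F$ that vanish on $F'$ and have maximum $1$, so they coincide on $F$. These arms therefore lie in one strand, which determines $F'$ as its zero set. Distinct facets thus lose arms from distinct strands.

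Some facet then loses at most $n(F)/p$ arms, which gives the monotonicity in (a). Since $N(d)=d$, we get $N(\lceil d/m\rceil)\ge d/m$.

For (b), let $F$ attain $\Lambda$. If $F$ is a vertex, the claim is clear. Otherwise every facet satisfies $n(F')\le n(F)\sqrt{1-1/p}$, so it loses at least $n(F)/(2p)$ arms. Hence there are $p$ strands of at least this size.

For (c), let $y'$ be a vertex of $\{z\in F:z_I=y_I\}$, and let $F'$ be the smallest face containing $y'$. The projection on $\mathbb R^I$ is injective on the directions of $F'$, since otherwise $y'$ would not be a vertex. Thus $\dim F'\le r$, and $F'$ uses all of $I$. ∎

**Lemma 2.** *Let $A^*$ be a vertex of a face $F$ of positive dimension. Suppose that $A^*$ is a reference action, or that $\mathcal A$ is a network. Then the conclusion of Theorem 1 holds with right-hand side*

$$\frac2\Delta\sum_J|J|\big(1+\gamma(|J|-1)\big),$$

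*where $J$ ranges over the strands of $F$ disjoint from $A^*$.*

On the parallel paths this is Theorem 1 of [1]. The proof is in Appendix A.1.

*Proof of Theorem 1.* In both cases two disjoint actions form a face, by Menger's theorem in the case of networks. We apply Lemma 2 to three faces.

- The face $P$ gives at least $2(d-m)/\Delta\ge d/\Delta$.
- The face with two disjoint actions gives at least $2\gamma m^2/\Delta$.
- The face of Lemma 1(b) gives at least $2\gamma(\Lambda/4-m^2)/\Delta$. A reference action can be adjoined to this face, because $P$ is a pyramid with that apex.

The average of the last two bounds is $\gamma\Lambda/(4\Delta)$. ∎

## 3 WLS-Commit algorithm and analysis

### 3.1 Fixed design estimation and the WLS-Commit algorithm

We estimate $\mu$ by weighted averages, choosing the weights together with the actions. A *design* is a finitely supported random pair $(A,h)$, where $A\in\mathcal A$ and $h\in\mathbb R_+^d$ vanishes outside $A$. It is *unbiased* if $\mathbb Eh=\mathbf 1$. Its variance on an action $B$ is

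$$V(B)=\mathbb E\Big[\sum_{i\in B}h_i^2+\gamma\sum_{i,j\in B,\ i\ne j}h_ih_j\Big].$$

The ordinary least squares estimator of [1] corresponds to $h_i=A_i/\mathbb EA_i$.

Call $K$ *admissible* if the following holds. For all strictly positive probability vectors $\pi$ on $\mathcal A$ and $w$ on $[d]$, and all $\nu\in\mathbb R^d$, some design satisfies

$$w^\top\mathbb Eh\ge1,\qquad \nu^\top\mathbb EA=\nu^\top x,\qquad \sum_B\pi_BV(B)\le K,\tag{2}$$

where $x=\sum_B\pi_BB$. A minimax argument in the style of [10, 11] turns these averages into uniform bounds. It is given in Appendix A.2.

**Lemma 3.** *Let $K$ be admissible, $\nu\in\mathbb R^d$ and $\epsilon>0$. There is an unbiased design with at most $2d^2$ atoms such that*

$$V(B)\le6K\Big(1+\frac{\nu^\top(\mathbb EA-B)}{\epsilon}\Big)\quad\text{for all }B\in\mathcal A.\tag{3}$$

**Algorithm 1 (WLS-Commit).** The inputs are $T$ and an admissible $K$. Set $L=\log(2|\mathcal A|T^2)$, $\epsilon_k=2^{-k}\sqrt{60KL}$ and $\hat\mu_{-1}=0$. For $k=0,1,\dots$:

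1. Take the design of Lemma 3 for $(\hat\mu_{k-1},\epsilon_k)$. Let its atoms be $(A^s,h^s)$, with probabilities $q_s$.
2. For each $s$, play $A^s$ for $\lceil4^kq_s\rceil$ stages. Let $\bar X^s$ be the average observation.
3. Set $\hat\mu_{k,i}=\sum_sq_sh^s_i\bar X^s_i$ for each arm $i$.
4. If one action leads all others by more than $2\epsilon_k$ under $\hat\mu_k$, play it until stage $T$.

In a network, layer $a$ is the set of vertices at distance $a$ from the source. Let $c(a,b)$ be the largest number of vertex-disjoint paths from layer $a$ to layer $b$, and put

$$S=\sum_{1\le a\le b<m}c(a,b).$$

This quantity can be computed by maximum flows.

**Theorem 2.** *For every admissible $K$, WLS-Commit satisfies*

$$\mathbb ER_T\le\frac{19200\,KL}{\Delta}+2d^2\Delta_{\max}\Big(2+\log_2^+\frac{124\sqrt{KL}}{\Delta}\Big).$$

*Moreover:*

(i) *For every action set, $K=4d+12800\,\gamma\kappa dm$ is admissible.*

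(ii) *For every network, $K=d+2\gamma S$ is admissible, and $S\le(1+\log m)\Lambda$.*

The second term of the regret bound is $O(\log\log T)$. We have not optimized the constants.

**Corollary 1.**

(a) *If $\mathcal A$ has a reference action, then*

$$d+\gamma\kappa^2dm\ \lesssim\ \mathcal K_\gamma\ \lesssim\ d+\gamma\kappa dm.$$

(b) *If $\mathcal A$ is a network without a cut vertex, then*

$$d+\gamma\Lambda\ \lesssim\ \mathcal K_\gamma\ \lesssim\ d+\gamma S\ \le\ d+\gamma\Lambda(1+\log m).$$

(c) *There is a universal $c_0>0$ with the following property. Every action set with $\mathcal K_1\ge\varepsilon dm$ has a face with at least $c_0\varepsilon^2d/m$ strands of at least $c_0\varepsilon^2m$ arms each.*

*Proof.* Parts (a) and (b) combine Theorems 1 and 2. In (c), Theorem 2(i) and $\kappa\ge1/m$ give $\kappa\gtrsim\varepsilon$. Lemma 1(b) then gives a face with $\sum_J|J|^2\ge2c_0\varepsilon^2dm$. Strands with fewer than $c_0\varepsilon^2m$ arms contribute at most $c_0\varepsilon^2dm$ in total, and each other strand contributes at most $m^2$. ∎

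Part (c) is the converse announced in the title. As in Cheeger's inequality, the square in (a) cannot be removed. Neither can the logarithm in (b).

**Theorem 3.**

(a) *Let $g\ge2$ be an integer and $m$ a multiple of $g^2$. There are two action sets, each with a reference action, with $d=(g^3+1)m$, $\kappa\asymp1/g$ and $\Lambda\asymp\kappa^2dm$. The first has $\mathcal K_\gamma\asymp d+\gamma\kappa dm$. The second has $\mathcal K_\gamma\asymp d+\gamma\kappa^2dm$.*

(b) *For $m=2^j\ge2$, there is a network with a reference action such that $d\asymp\Lambda\asymp m^2$ and $\mathcal K_\gamma\asymp m^2(1+\gamma\log m)$.*

The constructions are in Appendix B.

### 3.2 Comparison with other algorithms

We compare coefficients of $\log T/\Delta$. CombUCB1 achieves $dm$ [2], and OLS-UCB achieves $d(\log^2m+\gamma m)$ [1]. One logarithm was saved in [7]. The coefficient $d$ is known for independent arms [6] and for matroids [8].

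Up to logarithmic factors, the covariance-adaptive bounds of [4, 5] are $\sum_i\max_{A\ni i}\sum_{j\in A}(\Sigma_{ij})_+$, where $\Sigma$ is the covariance matrix. With unit variances and all correlations equal to $\gamma$, this is $d(1+\gamma(m-1))$ on every action set. Theorem 2 multiplies the correlation term by $\kappa\le1$. Here are three examples.

- The network of Theorem 3(b) has $m^2\log m$ in place of $m^3$ when $\gamma=1$.
- Consider a network with $m\ge3$, with $k\ge2$ vertices in each inner layer, and with all edges between consecutive layers. It has $S\asymp\Lambda\asymp km^2$, so $\mathcal K_\gamma\asymp mk^2+\gamma km^2$. This saves a factor $k$ in the correlation term.
- If $P=\{y\ge0:My=b\}$ with $M$ of rank $r$, then $n(F)\le\dim F+r$. Hence $\kappa dm\le d+mr$.

OLS-UCB itself does not achieve these bounds. Take a reference path in parallel with a chain of $m$ bundles of $m$ parallel edges, so that $d+2\gamma S=O(m^2)$. Split the chain into $m$ edge-disjoint lanes, and let $\Gamma$ have correlation $\gamma>0$ inside lanes only. Use noiseless rewards with gap $\Delta$ for every path of the chain, and initialize on the lanes and the reference path.

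If lane $j$ has been played $n_j$ times, a path with $a_j$ edges in lane $j$ has squared exploration term

$$2f(t)\sum_j\frac{(\lambda+1-\gamma)a_j+\gamma a_j^2}{n_j},$$

with $f$ and $\lambda$ as in [1]. This is strictly convex in $(a_j)$, so OLS-UCB never mixes lanes. It plays each lane at least of order $\gamma m^2\log T/\Delta^2$ times, and its coefficient is at least of order $\gamma m^3$.

Our scheme of phases, sparse designs and final commitment follows RegretMED [6]. What is new in Theorem 2 is the evaluation of the variance in (i) and (ii).

### 3.3 Regret decomposition

Given the past, phase $k$ has a fixed design. By (1), $B^\top(\hat\mu_k-\mu)$ is then subgaussian with variance proxy $4^{-k}V(B)$. At most $T$ phases start. So with probability at least $1-1/T$, every completed phase satisfies

$$|B^\top(\hat\mu_k-\mu)|\le2^{-k}\sqrt{2LV(B)}\quad\text{for all }B.$$

The complementary event costs at most $\Delta_{\max}$. On the good event we show by induction that

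$$|B^\top(\hat\mu_k-\mu)|\le\epsilon_k+\Delta_B/2\quad\text{for all }B.\tag{4}$$

For $k=0$ this follows from $V(B)\le6K$. For $k\ge1$, let $\bar\Delta$ be the average gap of the design. By (4) at $k-1$,

$$\hat\mu_{k-1}^\top(\mathbb EA-B)\le4\epsilon_k+\tfrac32\Delta_B-\tfrac12\bar\Delta.$$

Inserting this in (3) gives $V(B)\le30K(1+\Delta_B/(2\epsilon_k))^2$, which implies (4) at $k$. Taking $B=A^*$ and using $V(A^*)\ge0$ also gives $\bar\Delta\le10\epsilon_k$.

By (4), the algorithm never commits to a suboptimal action, and it commits once $\epsilon_k<\Delta/8$. A phase $k\ge1$ is therefore run only if $\epsilon_k\ge\Delta/16$. Its regret is at most

$$10\epsilon_k4^k+2d^2\Delta_{\max}=\frac{600KL}{\epsilon_k}+2d^2\Delta_{\max}.$$

Phase $0$ costs at most $2d^2\Delta_{\max}$. Summing over the phases proves the regret bound of Theorem 2.

### 3.4 Bounding the variance term: arbitrary action sets

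We move $x$ to a point $y\in P$ whose mass sits on few arms, while keeping little mass on the pairs of arms that $\pi$ pulls together. The point $y$ minimizes a nonconvex function. Bounding the dimension of a face by second-order optimality is classical in indefinite quadratic programming [12]. Trading entropy against covariance is an idea from measure decomposition [13].

**Lemma 4.** *Let $x\in P$ and a probability vector $v$ have positive coordinates, and write $u_i=v_iy_i/x_i$ for $y\in P$. Let $Y\ni x$ be the subset of $P$ defined by three linear equations, one of which is $\sum_iu_i=1$. Let $G$ be symmetric with entries in $[0,1]$, and suppose that $v^\top Gv\le1/p$ for an integer $p\ge1$. Put $\tau=1/(400N(p))$. Then some $y\in Y$ satisfies*

$$\sum_{i:\,u_i<\tau}u_i\le\frac14,\qquad\sum_{i,j:\ u_i,u_j\ge\tau}G_{ij}\min\{u_i,u_j\}\le\frac{800N(p)}{p}.$$

*Proof.* Let $\psi(s)=s\log(e\tau/s)$ on $[0,\tau]$ and $\psi(s)=\tau$ for $s\ge\tau$. This function is concave, takes values in $[0,\tau]$, and satisfies $\psi''(s)=-1/s$ on $(0,\tau)$. Define

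$$\Phi=\sum_{i,j}G_{ij}\min\{u_iu_j,\tau u_i,\tau u_j\},\qquad\Psi=\sum_i\psi(u_i).$$

Let $y$ minimize $\Phi-e^{-\Psi/2}/p$ over the compact set $Y$. Comparison with $x$, where $u=v$, gives $\Phi\le2/p$ at $y$. This implies the second claim.

Let $I=\{i:0<u_i<\tau\}$, $\rho=\sum_{i\in I}u_i$ and $z=\tau|I|\ge\rho$. Suppose for contradiction that $\rho>1/4$. Jensen's inequality on $I$, together with $\psi(u_i)\le u_i$ outside $I$, gives

$$\Psi\le1-\rho+\rho\log(ez/\rho)\le1+\log(4z).\tag{5}$$

Let $F$ be the smallest face containing $y$. Let $\xi$ be a direction of $F$ that preserves the three equations, and put $\zeta_i=v_i\xi_i/x_i$. For small $|s|$, the point $y+s\xi$ lies in $Y$ and has the same zero coordinates as $y$. Along this line we bound the objective from above as follows.

- In $\Phi$, keep the term $u_iu_j$ when $i,j\in I$. For any other pair, keep a linear term that attains the minimum at $y$.
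- In $\Psi$, replace each term with $i\notin I$ by its value at $y$.
- Replace the increasing concave function $\Psi\mapsto-e^{-\Psi/2}/p$ by its tangent at the current value.

The resulting function is smooth near $s=0$ and equals the objective at $s=0$. It therefore has a local minimum there, and its second derivative is nonnegative:

$$2\sum_{i,j\in I}G_{ij}\zeta_i\zeta_j\ \ge\ \frac{e^{-\Psi/2}}{2p}\sum_{i\in I}\frac{\zeta_i^2}{u_i}.$$

Let $r$ be the dimension of the space of vectors $\zeta_I$ obtained in this way. By the Courant–Fischer theorem, the matrix $M=(\sqrt{u_i}\,G_{ij}\sqrt{u_j})_{i,j\in I}$ has $r$ eigenvalues at least $e^{-\Psi/2}/(4p)$. Since $G_{ij}^2\le G_{ij}$, its squared Frobenius norm is at most $\Phi\le2/p$. With (5), this gives

$$r\le32pe^{\Psi}\le128\,e\,zp.$$

The projection of $F$ on $\mathbb R^I$ has dimension at most $r+3$. Lemma 1(c) and (a) yield $|I|\le N(r+4)\le N(p)(4+r/p)$. Using $z>1/4$, we obtain

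$$z\le\frac{4+128ez}{400}\le\frac{16+128e}{400}\,z<z,$$

a contradiction. ∎

*Proof of Theorem 2(i).* Fix $\pi,w,\nu$ as in (2), and let $\pi_{ij}$ be the probability under $\pi$ that an action contains both $i$ and $j$. Then $\pi_{ij}\le\min\{x_i,x_j\}$ and $\sum_i\pi_{ij}=mx_j$. Set

$$v_i=\frac{w_i}2+\frac1{2d},\qquad G_{ij}=\frac{\pi_{ij}}{4d}\Big(\frac1{v_ix_j}+\frac1{v_jx_i}\Big),\qquad p=\Big\lceil\frac dm\Big\rceil.$$

We have $G_{ij}\le1$ and $v^\top Gv=m/(2d)\le1/p$. Apply Lemma 4 with the equations

$$\sum_iu_i=1,\qquad\sum_i\frac{y_i}{x_i}=d,\qquad\nu^\top y=\nu^\top x.$$

Draw $A$ from any distribution on $\mathcal A$ with mean $y$, and put $h_i=2A_i\,\mathbb I\{u_i\ge\tau\}/x_i$. The third equation is the second condition of (2).

The first two equations give $\sum_iw_iy_i/x_i=1$. Since $w_i\le2v_i$, the arms with $u_i<\tau$ contribute at most $1/2$ to this sum. Hence $w^\top\mathbb Eh\ge1$.

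For the variance, we first have $\sum_ix_i\mathbb Eh_i^2\le4d$. If $\tau\le u_i\le u_j$, then

$$\pi_{ij}\mathbb E[h_ih_j]\le\frac{4\pi_{ij}y_i}{x_ix_j}=\frac{4\pi_{ij}u_i}{v_ix_j}\le16d\,G_{ij}\min\{u_i,u_j\}.$$

Pairs with a coordinate below $\tau$ contribute nothing. Therefore

$$\sum_B\pi_BV(B)\le4d+12800\,\gamma d\,\frac{N(p)}p\le4d+12800\,\gamma\kappa dm.\qquad∎$$

### 3.5 Bounding the variance term: networks

*Proof of Theorem 2(ii).* The vector $x$ is a unit flow. Write $x_z$ for the flow through a vertex $z$. Let $A$ be the Markov walk from the source that leaves $z$ by the edge $f$ with probability $x_f/x_z$, and put $h_e=A_e/x_e$. Then $\mathbb EA=x$ and $\mathbb Eh=\mathbf 1$. The diagonal terms of $\sum_B\pi_BV(B)$ sum to $d$.

Fix $1\le a\le b<m$. Let $e$ range over the edges entering layer $a$, and $f$ over the edges leaving layer $b$. By Menger's theorem, some set $Z$ of $c(a,b)$ vertices in layers $a,\dots,b$ meets every path between these two layers. The Markov property gives

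$$\mathbb P(e,f\in A)\le\sum_{z\in Z}\mathbb P(A\text{ visits }e\text{ and }z)\,\frac{x_f}{x_z}.$$

Since $\sum_f\pi_{ef}=x_e$, we obtain

$$\sum_{e,f}\pi_{ef}\mathbb E[h_eh_f]\le\sum_{z\in Z}\sum_e\frac{\mathbb P(A\text{ visits }e\text{ and }z)}{x_z}=c(a,b).$$

Thus $d+2\gamma S$ is admissible.

To bound $S$, consider $k\ge1$ vertex-disjoint paths with $\ell$ vertices each, all in the inner layers. Together with the source and the sink, they form a graph $H$ with $|E|-|V|=-k-2$. Extend each path backward until it meets a vertex already in $H$, and then do the same forward. Each of these $2k$ extensions raises $|E|-|V|$ by at most one.

Now $H$ is connected, and each of its edges lies on a source–sink path inside $H$. These paths form a face. Its dimension is at most that of the cycle space of $H$, which is at most $k-1$, and it uses at least $k\ell$ edges. Hence $k\le\Lambda/\ell^2$.

For fixed $\ell$, the windows of layers $[a,a+\ell-1]$ with $a$ in one residue class modulo $\ell$ are disjoint. Their values $c(a,a+\ell-1)$ therefore sum to at most $\Lambda/\ell^2$. Summing over the $\ell$ classes and then over $\ell$ gives $S\le\Lambda\sum_{\ell<m}1/\ell\le(1+\log m)\Lambda$. ∎

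## 4 Conclusion

Correlation can cost the full factor $m$ only if some face of the action polytope has many long strands. On networks, the faces determine the worst-case regret up to $\log m$. On general action sets with a reference action, they determine the saving over $dm$ up to a square, and that loss is real.

Several questions remain. WLS-Commit needs the horizon and a unique best action, its bound involves only the smallest gap, and we make no claim about its running time. Outside networks, some assumption such as a reference action is needed in Theorem 1: we always have $\Lambda\ge m^2$, whereas matroids have coefficient $d$ [8]. We do not know whether a lower bound of order $\gamma(\Lambda-O(m^2))$ holds for all action sets.

## A Missing proofs

### A.1 Lower bound

We use the standard change of measure [9]. Suppose that $\liminf\mathbb ER_T/\log T$ is finite, and pass to a subsequence of horizons attaining it. We may assume that the expected number of plays of each $A\ne A^*$, divided by $\log T$, converges to some $\alpha_A$. The lower limit is then $\sum_A\alpha_A\Delta_A$.

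Consider a second problem with a different best action and the same law for the observations of $A^*$. Let $\mathrm{KL}_A<\infty$ be the divergence from the first problem to the second for one observation of $A$. Consistency on both problems implies

$$\sum_{A\ne A^*}\alpha_A\mathrm{KL}_A\ge1.\tag{6}$$

*Proof of Lemma 2.* If $A^*$ is a reference action, take $\mu=(\Delta/m)A^*$. In a network, give mean $-\Delta$ to every edge outside $A^*$ whose tail lies on $A^*$, and mean $0$ to all other edges. The gap of a path is then $\Delta$ times its number of detours from $A^*$.

Let $\mathcal B$ be the set of actions of $F$ with gap $\Delta$. In both cases, each action $A$ of $F$ can be written as

$$A-A^*=\sum_{l=1}^{\Delta_A/\Delta}(B_l-A^*),\qquad B_l\in\mathcal B.\tag{7}$$

In a network, $B_l$ makes only the $l$-th detour of $A$. It lies in $F$ because the average of the $B_l$ does.

Add to $\mu$ a large multiple of a linear form whose maximum is attained exactly on $F$. The gaps inside $F$ are unchanged, and the others become at least $|\mathcal A|\Delta$. Take Gaussian noise with unit variances, correlation $\gamma$ inside each strand of $F$, and no other correlation.

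We move the weights $\alpha$ to $\mathcal B$. An action $A$ of $F$ gives weight $\alpha_A$ to each $B_l$ in (7). An action $A$ outside $F$ gives weight $\alpha_A$ to every element of $\mathcal B$. The resulting weights $\beta$ satisfy

$$\Delta\sum_B\beta_B\le\sum_A\alpha_A\Delta_A,\qquad\beta(J):=\sum_{B\supset J}\beta_B\ge\sum_{A:\,A\cap J\ne\emptyset}\alpha_A$$

for every strand $J$ disjoint from $A^*$.

Put $s_J=|J|(1+\gamma(|J|-1))$. Adding $\delta_J/|J|$ to the mean of each arm of each such $J$ gives

$$\mathrm{KL}_A\le\sum_{J:\,J\cap A\ne\emptyset}\frac{\delta_J^2}{2s_J}.$$

Fix $B\in\mathcal B$. Take $\delta\ge0$ supported on the strands of $B\setminus A^*$, with sum slightly above $\Delta$. Then $B$ beats $A^*$ and every action outside $F$. Distinct actions of $F$ differ outside $A^*$, so an arbitrarily small perturbation of $\delta$ makes the best action unique.

By (6), $\sum_J\beta(J)\delta_J^2/(2s_J)\ge1$. This forces $\beta(J)>0$, and the choice $\delta_J\propto s_J/\beta(J)$ gives

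$$\sum_{J\subset B\setminus A^*}\frac{s_J}{\beta(J)}\le\frac{\Delta^2}2.$$

Multiplying by $\beta_B$ and summing over $B$ gives $\sum_Js_J\le\frac{\Delta^2}2\sum_B\beta_B$, which proves the lemma. ∎

### A.2 Upper bound

*Proof of Lemma 3.* To each design associate the vector $z$ with coordinates

$$z_i=1-\mathbb Eh_i,\qquad z_B=\frac{V(B)}K-1-\frac3{2\epsilon}\nu^\top(\mathbb EA-B).$$

These vectors form a convex set $Z$. By (2), for every strictly positive $\lambda$, some $z\in Z$ has $\lambda^\top z\le0$.

Suppose that no point of $Z$ has all its coordinates below $1/2$. Separation gives a probability vector $\lambda$ with $\lambda^\top z\ge1/2$ on $Z$. The sum of the coordinates is bounded below on $Z$, because $\sum_BV(B)\ge\sum_i(\mathbb Eh_i)^2$. So $(\lambda+s\mathbf 1)^\top z>0$ on $Z$ for small $s>0$, a contradiction.

Some design therefore has $\mathbb Eh_i>1/2$ for all $i$ and satisfies (3) with $3/2$ in place of $6$. Dividing each $h_i$ by $\mathbb Eh_i$ makes it unbiased and multiplies $V$ by at most $4$. By Carathéodory's theorem, $d(d+5)/2+1\le2d^2$ atoms suffice to preserve $\mathbb EA$, $\mathbb Eh$ and $\mathbb Ehh^\top$. ∎

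## B Finding the extremal action sets

This appendix proves Theorem 3. Each construction includes a reference action.

**First action set of (a).** Take $g^3$ disjoint lanes of $m$ arms. The actions are the full lanes and the *mixed* actions, which take $m/g$ arms from each of $g$ distinct lanes.

Let $F$ be a face and $p=1+\dim F$. For a linear form exposing $F$, a mixed action of $F$ chooses a best set of $m/g$ arms in each of a best set of $g$ lanes. Start from one such action, if there is one. Every further lane used by the mixed actions of $F$ can be brought in by exchanging tied lanes. Every further arm of a lane can be brought in by exchanging tied arms. Each exchange that brings in new arms adds a dimension. So the mixed actions of $F$ use at most $m+\min\{g^3,p\}m/g+p$ arms.

The average of $g$ full lanes equals the average of all mixed actions on these lanes. If $F$ contains at least $g$ full lanes, their arms have therefore already been counted. Otherwise the full lanes add at most $\min\{g,p\}m$ arms. The reference action adds at most $m$.

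Using $\min\{a,p\}\le\sqrt{ap}$ and $p\le d\le2gm^2$, we get $n(F)\lesssim m\sqrt{gp}$. Hence $\Lambda\lesssim dm/g^2$ and $\kappa\lesssim1/g$.

For the lower bound, give gap $\Delta$ to every action except the reference. Use Gaussian noise with correlation $\gamma>0$ inside lanes only. Adding $\delta/m$ to each arm of one lane, with $\delta>\Delta$, makes that lane optimal. An action with $s\ge1$ arms in that lane has

$$\mathrm{KL}_A=\frac{\delta^2}{2m^2}\cdot\frac{s}{1+\gamma(s-1)}\le\frac{\delta^2}{2\gamma m^2}.$$

Each action meets at most $g$ lanes. Summing (6) over the $g^3$ lanes gives $\mathcal K_\gamma\ge2\gamma g^2m^2\ge\gamma dm/g$. Theorem 2(i) at $\gamma=1$ then forces $\kappa\gtrsim1/g$, and Corollary 1(a) completes the claim.

**Second action set of (a).** Join the source to a hub by $g^3$ disjoint paths of length $m/g$. Join the hub to the sink by a chain of $m-m/g$ bundles of $g^3$ parallel edges.

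Keeping one edge in each bundle gives a face of dimension $g^3$ that uses at least $d/g$ arms. Hence $\kappa\ge1/g$. From the hub onward every inner layer has two vertices, so

$$S\le(g^3+1)(m/g)^2+m^2\le2dm/g^2.$$

Thus $\mathcal K_\gamma\lesssim d+\gamma dm/g^2$. Theorem 1 at $\gamma=1$ gives $\Lambda\lesssim dm/g^2$, hence $\kappa\lesssim1/g$. Corollary 1(a) supplies the matching lower bound.

**The network of (b).** Let $D_0$ be a single edge. Let $D_{j+1}$ consist of two parallel branches, each made of two copies of $D_j$ in series. The diamond network $D_j$ has $m=2^j$ and $m^2$ edges.

For a face of $D_j$, let $b$ be the number of edges common to all its paths, and let $Q$ be the sum of the squared sizes of its other strands. We claim that $Q+2b^2\le2\cdot4^j$, which is clear for $j=0$. On one branch of $D_{j+1}$, the values of $Q$ and of $b$ for the two copies add, so that $Q+b^2\le4^{j+1}$. A face using one branch thus satisfies the claim. A face using both branches has no common edge, and its $Q$ is the sum of the two values of $Q+b^2$, so it satisfies the claim as well. With the reference path added, Lemma 1(b) gives $m^2\le\Lambda\le12m^2$.

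For $\gamma>0$, take deterministic rewards equal to $0$ on $D_j$ and summing to $\Delta=m\sqrt\gamma/2$ on the reference path. For each path $B$ of $D_j$, define a second problem in which, with probability $1/2$, all edges of $B$ pay $2\sqrt\gamma$ simultaneously. This problem satisfies (1), and its best action is $B$. We have $\mathrm{KL}_A=\log2$ if $A$ shares an edge with $B$, and $\mathrm{KL}_A=0$ otherwise.

Let $\phi_j$ be the probability that a uniformly random path of $D_j$ shares an edge with a fixed one. Then $\phi_0=1$ and $\phi_{j+1}=\phi_j-\phi_j^2/2$, so $\phi_j\le2/(j+2)$. Averaging (6) over $B$ gives $\sum_A\alpha_A\ge j/2$, and hence $\mathcal K_\gamma\ge\gamma m^2j/8$. Corollary 1(b) supplies the remaining bounds. ∎
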